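# Sharp Gaussian Rates of Continuous-time Inertial Methods with Positively Shifted Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Ushiyama, Sato and Matsuo (2024) derived convergence rates for the ordinary differential equation (ODE) $\ddot x+\alpha(t)\dot x+2\nabla f(x+\beta(t)\dot x)=0$, started at rest. For $\mu$-strongly convex $f$, their fastest rate for the distance to the minimizer is $\mathrm O(\mathrm e^{-\sqrt\mu t})$. We determine how far it can be improved by choosing a damping $\alpha\ge0$ and a shift $\beta$, taking the worst case over all dimensions and smoothness constants. For positive shifts, the optimal rate at a prescribed time $T$ is $\exp(-(1+\mathrm o(1))\mu T^2)$. If one choice of coefficients must serve all times, the optimal exponent is multiplied by $\varphi^{-5}\approx0.09$, where $\varphi$ is the golden ratio. Both results follow from a characterization of the attainable error curves, up to $\mathrm o(\mu T^2)$ in the exponent. For shifts that may vanish, we prove the lower bound $\exp(-7\mu T^2)$ and find three exact minimax constants for convex functions.

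## 1 Introduction

Let $f$ be convex and differentiable, and consider the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x).$$

Since the work of Su et al. (2014), accelerated methods for this problem have often been studied through second-order ODEs. Ushiyama et al. (2024) placed many of these models in the family

$$\ddot x(t)+\alpha(t)\dot x(t)+2\nabla f\big(x(t)+\beta(t)\dot x(t)\big)=0,\qquad \dot x(0)=0, \tag{1}$$

in which the coefficient 2 fixes the time scale. Using performance estimation, they proved rates that correspond to the lower bounds for discrete methods. They also pointed out the lack of lower bounds for the ODEs themselves.

This leaves open how fast a member of (1) can converge. It is not even clear that a limit exists, since a large shift $\beta$ can make the point $x+\beta\dot x$ converge arbitrarily quickly. We show that the position $x$ nevertheless obeys a speed limit, and we compute it for positive shifts.

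### 1.1 Contributions

**Sharp rates at a prescribed time.** For nonnegative damping and positive shift, the best worst-case contraction of $\|x(T)-x^\star\|$ is $\exp(-(1+\mathrm o(1))\mu T^2)$ as $\mu T^2\to\infty$. Under an additional bound $\beta\le b\le T$, the optimal exponent is $(1+\mathrm o(1))\mu(2bT-b^2)$ as $\mu b^2\to\infty$.

**Attainable error curves and the anytime rate.** For the same class, the attainable exponents on $[0,T]$ are, up to $\mathrm o(\mu T^2)$, those lying below a staircase that rises by $\mu\Delta^2$ at the end of each stage of length $\Delta$. The best guarantee valid at all times uses stages growing by the golden ratio, and its exponent is $\varphi^{-5}\mu t^2$.

**Bounds for all nonnegative shifts.** Without positivity, the contraction is still at least $\exp(-7\mu T^2)$. For convex functions we obtain three exact minimax constants, two of which improve the bounds of Ushiyama et al. (2024) by a factor of four.

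The upper bounds are short applications of a known transformation, reviewed in Section 1.4. The main contribution is the matching lower bounds.

### 1.2 Notations and settings

We write $\mathcal F_{\mu,L}$ for the differentiable $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\mu=0$ and $L=\infty$ are permitted. A minimizer $x^\star$ is assumed to exist. We put $f^\star=f(x^\star)$ and $R=\|x(0)-x^\star\|$.

A *schedule* on $[0,T]$ is a pair of measurable functions $\alpha,\beta\ge0$, with $\alpha$ locally bounded on $(0,T)$ and $\beta$ bounded. It is *positive* if $\beta$ is bounded away from zero on every compact subset of $(0,T)$. No bound common to all schedules is imposed. On $[0,\infty)$, these conditions are required for every finite $T$.

A solution of (1) belongs to $C^1([0,T))$, has a locally absolutely continuous derivative on $(0,T)$, and satisfies the equation almost everywhere. It exists and is unique when $L<\infty$. Monotonicity of $\nabla f$ gives

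$$\frac{\mathrm d}{\mathrm dt}\Big(f(x)+\tfrac14\|\dot x\|^2\Big)=-\frac\alpha2\|\dot x\|^2-\langle\nabla f(x+\beta\dot x)-\nabla f(x),\dot x\rangle\le0. \tag{2}$$

Thus $\dot x$ is bounded, and $x(T)$ is defined by continuity. For $\mu>0$, the *worst-case contraction* of a schedule is

$$E(t)=\sup\frac{\|x(t)-x^\star\|}{\|x(0)-x^\star\|}.$$

The supremum is over all dimensions, all $f\in\mathcal F_{\mu,\infty}$, and all solutions with $x(0)\ne x^\star$.

### 1.3 Related works

#### 1.3.1 ODE models and shifted gradients

Models of optimal discrete methods were analyzed by Suh et al. (2022), Kim & Yang (2023) and Ushiyama et al. (2024). Kim et al. (2026) added a model for gradient norm minimization. Shifted gradients, also called implicit Hessian damping, appear in Muehlebach & Jordan (2019) and Alecsa et al. (2021).

The work closest to our upper bounds is Attouch et al. (2022), which obtains such ODEs by rescaling time in the gradient flow and then averaging. We use their transformation with a different choice of shift.

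#### 1.3.2 Lower bounds

The closest lower bound is due to Muehlebach & Jordan (2020). They treat autonomous models with a normalized gradient coefficient by linearizing at the minimizer. For (1) with constant coefficients, their bound limits the exponential decay of the state to $\mathrm e^{-\sqrt{2\mu}\,t}$. Exact rates for constant damping without a shift are studied by Aujol et al. (2022) and Pasechnyuk-Vilensky & Takáč (2026). These results do not cover time-dependent coefficients.

Ushiyama et al. (2025) observe that increasing the shift appears to improve a gradient bound without limit. They respond with a normalization based on numerical stability, and again note the absence of rate lower bounds. We keep the normalization in (1).

Our hard function is a smoothed maximum of linear functions in which each coordinate obstructs the later ones. This idea comes from oracle complexity (Nemirovski & Yudin, 1983; Carmon et al., 2020; Drori & Taylor, 2022). The usual argument counts the coordinates discovered so far. That count is insufficient here, because a large shift can expose all coordinates in an arbitrarily short time. We instead bound how many coordinates can acquire enough velocity to arrive by time $T$.

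### 1.4 Brief review of time scaling and averaging

Let $\beta$ be positive and locally Lipschitz on $[0,T)$, with $\dot\beta\ge-1$, and choose

$$\alpha=\frac{1+\dot\beta}{\beta}. \tag{3}$$

As in Attouch et al. (2022), the point $y=x+\beta\dot x$ then satisfies

$$\dot y=-2\beta\nabla f(y),\qquad \dot x=\frac{y-x}{\beta},\qquad y(0)=x(0). \tag{4}$$

Hence $y(t)$ is the gradient flow at time $\tau(t)=2\int_0^t\beta$, and

$$\|y(t)-x^\star\|\le \mathrm e^{-\mu\tau(t)}R. \tag{5}$$

### 1.5 Key ODE model and summary of results

The position $x$ inherits the accuracy of $y$ when $\beta$ returns to zero. Under (3) with $\alpha\ge0$, the shift can decrease with slope at most one. This suggests the model

$$\ddot x+2\nabla f\big(x+(T-t)\dot x\big)=0, \tag{6}$$

for which $x(T)=y(T)$ and $\tau(T)=T^2$. Our lower bounds do not assume (3). Table 1 summarizes them.

**Table 1.** Rates within the family (1). The first three rows concern positive schedules and $\mu>0$. The last three concern all schedules and $\mu=0$.

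| Measure | Ushiyama et al. (2024) | Optimal value |
|---|---|---|
| $E(T)$, $\mu T^2\to\infty$ | $\mathrm O(\mathrm e^{-\sqrt\mu T})$ | $\mathrm e^{-(1+\mathrm o(1))\mu T^2}$ |
| $E(T)$, $\beta\le b\le T$, $\mu b^2\to\infty$ | $\mathrm O(\mathrm e^{-\sqrt\mu T})$ | $\mathrm e^{-(1+\mathrm o(1))\mu(2bT-b^2)}$ |
| $E(t)$, one schedule for all large $t$ | $\mathrm O(\mathrm e^{-\sqrt\mu t})$ | $\mathrm e^{-(\varphi^{-5}+\mathrm o(1))\mu t^2}$ |
| $(f(x(T))-f^\star)/R^2$ | $1/T^2$ | $1/(4T^2)$ |
| $\Vert\nabla f(x(T))\Vert^2/(f(x(0))-f^\star)$ | $4/T^2$ | $1/T^2$ |
| $\Vert\nabla f(x(T))\Vert/R$ | $\mathrm O(1/T^2)$ | $1/T^2$ |

## 2 A worst-case construction

Replacing $x(t)$ by $x(t/\sqrt\mu)$ and $f$ by $f/\mu$ preserves the form of (1), with the horizon and the shift multiplied by $\sqrt\mu$. We therefore set $\mu=1$ in this section and in Appendices A and B. Fix $T\ge1$ and a positive schedule.

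### 2.1 The hard function

Let $d\ge1$, $0<\gamma\le1/100$, and $r=(r_1,\dots,r_d)$ with $r_j=\gamma^j$. Define

$$\ell_0(z)=0,\qquad \ell_j(z)=\gamma r_jz_j-2\sum_{i>j}r_iz_i\quad(1\le j\le d).$$

Let $h_0(z)=\max_{0\le j\le d}\ell_j(z)$ if $z_j\le r_j$ for all $j$, and $h_0(z)=+\infty$ otherwise. For $\sigma>0$, put

$$h(x)=\min_z\Big\{h_0(z)+\frac{\|x-z\|^2}{2\sigma}\Big\},\qquad f(x)=\frac12\|x\|^2+h(x),\qquad x(0)=r. \tag{7}$$

We use the standard properties of the envelope $h$ (Moreau, 1965; Brezis, 1973). It is convex and $1/\sigma$-smooth. At the minimizing point $z$, it satisfies $\nabla h(x)=(x-z)/\sigma\in\partial h_0(z)$. Moreover, $\|\nabla h(x)\|$ is at most the norm of any element of $\partial h_0(x)$.

Since $h\ge0=h(0)$, we have $f\in\mathcal F_{1,1+1/\sigma}$, $x^\star=0$ and $f^\star=0$. For every $\sigma$,

$$\|r\|\le2\gamma,\qquad f(r)\le1,\qquad \|\nabla f(r)\|\le3\|r\|\le1. \tag{8}$$

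Set $t_*=\gamma^{d+1}/8$, $T'=T-t_*$, and $\beta_*=\inf_{[t_*,T']}\beta>0$. Choose $\sigma$ so small that

$$\sqrt{2\sigma}\,\gamma^{-d}+2\sigma<\gamma\min\{1,\beta_*\}. \tag{9}$$

This choice is the only use of positivity.

### 2.2 Relaxing the dynamics

Introduce normalized positions and velocities

$$\xi_j=x_j/r_j,\qquad u_j=-\dot\xi_j,\qquad \zeta_j=\xi_j-4\gamma.$$

Let $J(t)$ be the smallest $j$ with $\zeta_j(t)>\beta(t)u_j(t)$, or $d+1$ if there is none. The next lemma says that only coordinate $J(t)$ can accelerate appreciably toward the minimizer. Differential inequalities are understood almost everywhere.

**Lemma 2.1.** *We have $\zeta_j\le1$ on $[0,T]$, and each $\xi_j$ changes by at most $\gamma$ on $[T',T]$. At times in $[0,T']$ at which either $u_j\ge\gamma$, or $u_j\ge0$ and $\xi_j\le3/4$, we have*

$$\dot u_j\le2(\zeta_j-\beta u_j)+10\gamma, \tag{10}$$

$$\dot u_j\le-2\qquad\text{if }j>J(t). \tag{11}$$

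*In particular, at those times,*

$$\dot u_j\le2(\zeta_j-\beta u_j)\mathbf 1_{\{J=j\}}+10\gamma. \tag{12}$$

*Proof.* By (2), (8) and convexity,

$$\tfrac14\|\dot x\|^2\le f(r)-f(x)\le\min\{1,\|x-r\|\}.$$

Thus $\|\dot x\|\le2$, which proves the assertion on $[T',T]$. Also, $V=\max_{[0,t]}\|\dot x\|$ satisfies $V^2\le4tV$. Hence $|u_j|\le\gamma/2$ on $[0,t_*]$.

Next, $(x_j-r_j)_+^2/(2\sigma)\le h(x)\le1$, so $\xi_j\le1+\sqrt{2\sigma}\gamma^{-d}$. By (9), $\zeta_j\le1$. Put $\eta_j=\xi_j-\beta u_j$. Under either hypothesis of the lemma, (9) gives

$$\eta_j<1-2\sigma. \tag{13}$$

Let $z$ attain the minimum defining $h(y)$, where $y=x+\beta\dot x$. The subdifferential of $h_0$ gives

$$\frac{\partial_jh(y)}{r_j}=\frac{\eta_j-z_j/r_j}{\sigma}=\gamma w_j-2\sum_{1\le i<j}w_i+N_j. \tag{14}$$

Here $(w_0,\dots,w_d)$ is a probability vector supported on the indices maximizing $\ell_i(z)$. The multiplier $N_j\ge0$ vanishes unless $z_j=r_j$. If $N_j>0$, then (14) gives $\eta_j\ge1-2\sigma$. Therefore (13) implies $N_j=0$, and (1) becomes

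$$\dot u_j=-\alpha u_j+2\Big(\eta_j+\gamma w_j-2\sum_{1\le i<j}w_i\Big). \tag{15}$$

Since $u_j\ge0$ and $\eta_j=\zeta_j-\beta u_j+4\gamma$, this proves (10).

Suppose that $J=J(t)<j$. Then $\eta_J>4\gamma$. By (14), either $z_J=r_J$ or $z_J/r_J\ge\eta_J-\sigma\gamma$. In both cases $z_J>3\gamma r_J$. Using $z_i\le r_i$, we find that $\ell_J(z)-\ell_i(z)$ is at least

$$r_J^2\Big(3\gamma^2-\frac{2\gamma^2}{1-\gamma^2}-\gamma^3\Big)>0$$

for $i=0$ and for every $i>J$. Hence $w_1+\dots+w_J=1$. Now (13) and (15) give $\dot u_j\le2(\eta_j-2)\le-2$.

Finally, $\zeta_j-\beta u_j\le0$ when $j<J(t)$, so (12) follows. ∎

### 2.3 Counting the accelerated coordinates

For a coordinate moving toward zero, $t+\zeta_j/u_j$ is its predicted arrival time. To let the next coordinate accelerate, it must bring this time down to $t+\beta(t)$. If $n$ coordinates do so within a bounded range, their thresholds are typically separated by a fraction $1/n$ of that range. Each coordinate approaches its predecessor's threshold at most exponentially fast, and only one does so at a time. The total cost is therefore of order $n\log n$.

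**Lemma 2.2.** *Let $0\le s\le\theta\le T'$, $1<c\le2$, $A\ge1$, and $g,\zeta_*>0$ satisfy*

$$A>c(\theta-s),\qquad 20\gamma A^2\le(c-1)\zeta_*.$$

*Put $D(t)=A-c(t-s)$. Let $m\ge0$ and $n\ge1$ be integers with $m+n\le d$. Suppose that $\zeta_j(s)\ge\zeta_*$ and $u_j(s)\le\gamma$ for all $j>m$, and that*

$$n\log\Big(1+\frac{gn}{2A}\Big)>2\int_s^\theta\big(g+\min\{\beta,D\}\big)\,\mathrm dt. \tag{16}$$

*Then the following hold for $t\in[s,\theta]$.*

*(i) If $\beta(t)<D(t)$, then $J(t)\le m+n$.*

*(ii) If $j>m+n$, then $\zeta_j(t)>0$ and $D(t)u_j(t)<\zeta_j(t)$.*

*Proof.* Translate time so that $s=0$. The assumptions imply $\gamma\le\zeta_*/(2A)$.

**Step 1: the cost of one coordinate.** Fix $j>m$, $0<B\le A$, $G>0$, and $t'\in[0,\theta]$ with $ct'<B$. Write $D_B=B-ct$. Suppose that

- $\beta+ct\ge B-G$ at all times in $[0,t']$ with $J=j$;
- $\zeta_j\le D_Bu_j$ at some time in $[0,t']$.

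We claim that

$$\log\Big(1+\frac g{2G}\Big)\le2\int_0^\theta\mathbf 1_{\{J=j\}}\big(g+\min\{\beta,D\}\big)\,\mathrm dt. \tag{17}$$

Drop the index $j$. Initially $D_Bu\le\zeta/2$. Let $a_1$ be the first time at which $\zeta=D_Bu$. On $[0,a_1]$ we have $\dot\zeta\ge-\zeta/D_B$, so $\zeta>0$. Furthermore,

$$\frac{\mathrm d}{\mathrm dt}\frac\zeta{D_B}=\frac{c\zeta-D_Bu}{D_B^2}\ge0,\qquad\text{hence}\qquad \frac\zeta{D_B}\ge\frac{\zeta_*}A.$$

Set $k=u/\zeta$ and $P=1-D_Bk$. Let $a_0<a_1$ be the last time at which $P=1/2$. On $[a_0,a_1]$,

$$0\le P\le\frac12,\qquad k\ge\frac1{2A},\qquad u\ge\frac{\zeta_*}{2A}\ge\gamma.$$

Thus (12) applies. Since $\dot k=k^2+\dot u/\zeta$ and $D_Bk\le1$, we obtain

$$
\begin{aligned}
\dot P&=ck-D_Bk^2-D_B\dot u/\zeta\\
&\ge\frac{c-1}{2A}-\frac{10\gamma A}{\zeta_*}-2D_B(1-\beta k)\mathbf 1_{\{J=j\}}\\
&\ge-2D_B(1-\beta k)\mathbf 1_{\{J=j\}}.
\end{aligned}
$$

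When $J=j$, we have $D_B-\beta\le G$. Considering $\beta\le D_B$ and $\beta>D_B$ separately gives

$$D_B(1-\beta k)=D_B-\beta(1-P)\le G+\min\{\beta,D_B\}P.$$

The right-hand side is at most $(g+\min\{\beta,D\})(P+G/g)$. Integrating the resulting inequality for $\log(P+G/g)$ over $[a_0,a_1]$ proves (17).

**Step 2: summing the costs.** For $m\le j\le m+n$, define

$$B_j=\inf\Big(\{A\}\cup\{\beta(t)+ct:\ t\in[0,\theta],\ J(t)>j\}\Big).$$

Then $0\le B_m\le\dots\le B_{m+n}\le A$. Suppose that $B_{m+n}<A$, and take $0<\rho<A-B_{m+n}$.

For $m<j\le m+n$, put $B=B_j+\rho$ and $G_j=B-B_{j-1}$. Choose $t'$ with $J(t')>j$ and $\beta(t')+ct'<B$. The first assumption of Step 1 holds with $G=G_j$, by the definition of $B_{j-1}$.

If the second assumption failed, then $\zeta_j>D_Bu_j$ on $[0,t']$, and hence $\zeta_j(t')>0$. But $J(t')>j$ would then give $0<\zeta_j\le\beta u_j\le D_Bu_j$ at $t'$, a contradiction. Thus (17) holds with $G=G_j$.

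The sets $\{J=j\}$ are disjoint, and $\sum_jG_j\le A+n\rho$. The function $G\mapsto\log(1+g/(2G))$ is convex and decreasing. Summing (17), applying Jensen's inequality and letting $\rho\downarrow0$ contradicts (16). Hence $B_{m+n}=A$, which proves (i).

For $j>m+n$, part (i) gives the first assumption of Step 1 with $B=A$, $t'=\theta$ and every $G>0$. Since (17) fails for small $G$, we must have $\zeta_j>Du_j$ throughout $[0,\theta]$. Then $\dot\zeta_j\ge-\zeta_j/D$ gives $\zeta_j>0$. ∎

### 2.4 The bound at a prescribed time

Fix a small $\delta>0$ and let $T$ be large. Apply Lemma 2.2 on $[0,T']$ with $d=\lceil T^2\rceil$, $m=0$ and

$$\zeta_*=\tfrac12,\quad c=1+\delta,\quad A=(1+2\delta)T,\quad g=\delta T,\quad \gamma=\frac{\delta}{40A^2}.$$

The right-hand side of (16) is at most $A^2+2\delta T^2$. We can therefore take $n=(1+\mathrm O(\delta))T^2/\log T^2$.

Part (ii) gives $u_{n+1}\le\zeta_{n+1}/(\delta T)$ on $[0,T']$. With Lemma 2.1, this yields $\xi_{n+1}(T)\ge\mathrm e^{-1/\delta}/2$. Consequently,

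$$E(T)\ge\tfrac12\mathrm e^{-1/\delta}\gamma^{n+1}\ge\exp\big(-(1+\mathrm O(\delta))T^2\big).$$

The logarithm in (16) matches $\log(1/\gamma)$ to leading order, which is why the constant is sharp.

## 3 Main results

The proofs are given in Appendices A–D.

### 3.1 For strongly convex functions and positive shifts

Let $\mu>0$. For times $0=t_0<t_1<\cdots$, define the staircases

$$S(t)=\sum_{i\ge1:\ t_i\le t}(t_i-t_{i-1})^2,\qquad S_\beta(t)=\sum_{i\ge1:\ t_i\le t}2\int_{t_{i-1}}^{t_i}\min\{\beta(s),t_i-s\}\,\mathrm ds.$$

Clearly $S_\beta(t)\le S(t)\le t^2$. The sequence may consist of $t_0$ alone.

**Theorem 3.1 (attainable error curves).** *Let $\varepsilon>0$.*

*(a) For every sequence $(t_i)$ that is finite or tends to infinity, there is a positive schedule on $[0,\infty)$ with*

$$E(t)\le(1+\varepsilon)\mathrm e^{-\mu S(t)}\qquad(t\ge0).$$

*(b) There is $C_\varepsilon$ with the following property. If $\mu T^2\ge C_\varepsilon$, then for every positive schedule on $[0,T]$ there are a finite sequence $(t_i)$ in $[0,T]$, a number $L<\infty$, a function $f\in\mathcal F_{\mu,L}$ in dimension $\lceil\mu T^2\rceil$, and an initial point $x(0)\ne x^\star$ such that*

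$$\|x(t)-x^\star\|\ge\exp\big(-\mu S_\beta(t)-\varepsilon\mu T^2\big)R\qquad(0\le t\le T).$$

**Theorem 3.2 (prescribed time).** *For every $\varepsilon>0$ there is $C'_\varepsilon$ such that, whenever $0<b\le T$ and $\mu b^2\ge C'_\varepsilon$,*

$$\mathrm e^{-(1+\varepsilon)\mu(2bT-b^2)}\le\inf E(T)\le\mathrm e^{-\mu(2bT-b^2)}.$$

*The infimum is over positive schedules with $\beta\le b$. For $b=T$, the same bounds hold for the infimum over all positive schedules.*

Thus shifts larger than the horizon do not improve the leading exponent.

**Theorem 3.3 (anytime rate).** *Let $\varphi=(1+\sqrt5)/2$. Every positive schedule on $[0,\infty)$ satisfies*

$$\liminf_{t\to\infty}\frac{\log(1/E(t))}{\mu t^2}\le\varphi^{-5}.$$

*For every $\varepsilon>0$, some positive schedule satisfies $E(t)\le(1+\varepsilon)\exp(-\varphi^{-5}\mu t^2)$ for all $t\ge0$.*

**Remark 3.4.** Quadratic functions cannot prove Theorem 3.3. The positive schedule $\alpha=0$, $\beta=t$ gives $x(t)=\mathrm e^{-\lambda t^2}x(0)$ on $f(x)=\lambda x^2/2$. It therefore has anytime exponent $\mu t^2$ on all $\mu$-strongly convex quadratics.

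### 3.2 For strongly convex functions and nonnegative shifts

A separate argument removes positivity, at the cost of a constant factor in the exponent.

**Theorem 3.5.** *For all $\mu,T>0$ and every schedule, $E(T)\ge\mathrm e^{-7\mu T^2}$. One-dimensional quadratic functions suffice for this bound.*

### 3.3 For convex functions

**Theorem 3.6.** *Let $T>0$. For every $f\in\mathcal F_{0,\infty}$, solutions of (6) starting at rest satisfy*

$$f(x(T))-f^\star\le\frac{R^2}{4T^2},\qquad \|\nabla f(x(T))\|^2\le\frac{f(x(0))-f^\star}{T^2},\qquad \|\nabla f(x(T))\|\le\frac R{T^2}.$$

*No schedule improves any of these constants, even on smooth convex functions of one variable.*

## 4 Discussions and conclusions

**Shifted gradients and Hessian damping.** With constant coefficients, a change of variable turns a shifted gradient into explicit Hessian damping (Ushiyama et al., 2024, Section 1.5). With variable coefficients, the two forms have different anytime limits. For $C^2$ functions, the equation

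$$\ddot x+2t\nabla^2f(x)\dot x+2\nabla f(x)=0,\qquad\dot x(0)=0,$$

integrates to $\dot x=-2t\nabla f(x)$. It has rate $\mathrm e^{-\mu t^2}$ at all times, which Theorem 3.3 excludes for every positive schedule in (1).

**Relation to discrete methods.** Our upper bounds do not yield faster discrete algorithms. By (4), they come from a gradient flow run at high speed. They also do not contradict the optimality statements of Ushiyama et al. (2024), which concern agreement with discrete lower bounds. Fixing the gradient coefficient does impose a speed limit on (1), but that limit is Gaussian.

**Remaining cases.** For shifts that vanish inside $(0,T)$, we only locate the optimal coefficient of $\mu T^2$ between 1 and 7. In that case a coordinate can rebound from the smoothed constraint $x_j\le r_j$, and Lemma 2.1 no longer applies. The sharp lower bounds also use growing dimension and an unrestricted smoothness constant. We do not determine the sharp constants for fixed $d$, fixed $L/\mu$, or fixed $\mu b^2$.

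## A Proof of Theorem 3.1

### A.1 Attaining a staircase

Write $\Delta_i=t_i-t_{i-1}$. Choose $0<\nu_i<\Delta_i/3$ with $4\sum_i\nu_i\Delta_i\le\log(1+\varepsilon/2)$. Then choose positive numbers $b_0,b_1,\dots$ so small that, for $i\ge1$,

$$b_{i-1}\le\nu_i,\qquad \mathrm e^{-\nu_i/b_i}\le\frac\varepsilon2\mathrm e^{-S(t_i)}.$$

Define a continuous shift by $\beta(0)=b_0$ and

$$\beta(t)=b_i+(t_i-\nu_i-t)_+\qquad(t_{i-1}+\nu_i\le t\le t_i),$$

interpolating linearly on $[t_{i-1},t_{i-1}+\nu_i]$. If the sequence is finite, keep $\beta$ constant after its last time. The interpolating pieces are increasing, so $\dot\beta\ge-1$. Choose $\alpha$ by (3).

By (4), for $s\le t$ the point $x(t)$ is an average of $x(s)$ and the values of $y$ on $[s,t]$. The weight of $x(s)$ is $\exp(-\int_s^t1/\beta)$. Taking $s=0$ and using (5) gives $E(t)\le1$.

For $t\ge t_i$, take $s=t_i-\nu_i$. Since

$$\tau(s)\ge\sum_{l\le i}(\Delta_l-2\nu_l)^2\ge S(t_i)-\log(1+\varepsilon/2),$$

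we obtain

$$E(t)\le\mathrm e^{-\tau(s)}+\mathrm e^{-\nu_i/b_i}\le(1+\varepsilon)\mathrm e^{-S(t_i)}.$$

This proves part (a). ∎

### A.2 A fast coordinate stops the later slow ones

We return to the function (7). The next lemma is responsible for the division into stages.

**Lemma A.1.** *Let $K,\zeta_*>0$ satisfy*

$$144K^2+10\gamma/\zeta_*\le1,\qquad \gamma\le6K\zeta_*.$$

*Let $\theta\le T'$ and $1\le m\le d$. Suppose that*

- *for some $i$, we have $\zeta_i\ge\zeta_*$ and $u_i\le12K\zeta_i$ on $[0,\theta]$, and $u_i(\theta)=12K\zeta_i(\theta)$;*
- *for all $j\ge m$, we have $\zeta_j>0$ and $u_j\le K\zeta_j$ on $[0,\theta]$.*

*Then $\theta\ge2K$, and there is $s\in[\theta-2K,\theta]$ such that $u_j(s)\le\gamma$ for all $j>m$.*

*Proof.* Put $k=u_i/\zeta_i$. Since $k(0)=0$, there is a last time $a<\theta$ with $k(a)=6K$. On $[a,\theta]$ we have $u_i\ge\gamma$, so (10) gives

$$\dot k\le k^2+2-2\beta k+10\gamma/\zeta_*\le3-12K\beta.$$

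It follows that $\theta-a\ge2K$. Let $I=[\theta-2K,\theta]$. Integrating over $I$ and using $k(\theta)\ge k(\theta-2K)$ gives $\int_I\beta\le1/2$. Thus the set $U=\{t\in I:\beta(t)\ge1/K\}$ has measure at most $K/2$.

On $I\setminus U$ we have $\beta u_m<\zeta_m$, so $J\le m$. For $j>m$, Lemma 2.1 therefore gives

$$\dot u_j\le-2+5\cdot\mathbf 1_U\qquad\text{on }I\cap\{u_j\ge\gamma\}.$$

Define $\psi(t)=\int_{\theta-2K}^t(-2+5\cdot\mathbf 1_U)$, and let $s$ minimize $\psi$ on $I$. Then $\psi(s)\le\psi(\theta)\le-3K/2$.

Suppose that $u_j(s)>\gamma$ for some $j>m$. If $u_j>\gamma$ throughout $[\theta-2K,s]$, then $u_j(\theta-2K)\le K$ gives $u_j(s)\le K+\psi(s)<0$. Otherwise, let $a'<s$ be the last time with $u_j(a')=\gamma$. Then $u_j(s)\le\gamma+\psi(s)-\psi(a')\le\gamma$. Both cases are contradictory. ∎

### A.3 The lower bound

**Parameters.** Put

$$\delta=\min\Big\{\frac\varepsilon{14},\frac1{10}\Big\},\quad K=\frac1{\delta T},\quad \zeta_*=\frac12\mathrm e^{-12/\delta},\quad \gamma=\frac{\delta\zeta_*}{80T^2},\quad d=\lceil T^2\rceil.$$

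Below, $T$ is sufficiently large in terms of $\delta$ only. In particular, the numerical conditions of Lemma A.1 hold. Since $\dot\zeta_j=-u_j$ and $\zeta_j(0)\ge1/2$,

$$u_j\le12K\zeta_j\text{ on }[0,t]\quad\Longrightarrow\quad\zeta_j\ge\zeta_*\text{ on }[0,t]. \tag{18}$$

For $0\le s\le\theta\le T'$, define

$$Q(s,\theta)=2\int_s^\theta\min\{\beta(t),\theta-t\}\,\mathrm dt,$$

$$n(s,\theta)=\left\lceil(1+\delta)\frac{Q(s,\theta)+6\delta T(\theta-s)+\delta^2T^2}{\log T^2}\right\rceil.$$

We use Lemma 2.2 with $c=1+\delta$, $g=\delta T$ and $A=c(\theta-s)+\delta T\le2T$. Here

$$1/K\le D(t)\le\theta-t+2\delta T.$$

The right-hand side of (16) is thus at most $Q(s,\theta)+6\delta T(\theta-s)$. For $n=n(s,\theta)$,

$$\log\Big(1+\frac{gn}{2A}\Big)\ge\log\frac{\delta^3T^2}{4\log T^2}\ge\frac{\log T^2}{1+\delta},$$

so (16) holds. Provided $m+n(s,\theta)\le d$, Lemma 2.2(ii) and (18) give the following implication.

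> **(P)** If all $j>m$ satisfy $u_j\le K\zeta_j$ on $[0,s]$ and $u_j(s)\le\gamma$, then all $j>m+n(s,\theta)$ satisfy $u_j\le K\zeta_j$ on $[0,\theta]$.

**Stages.** Let $\theta_j$ be the first time in $[0,T']$ at which $u_j=12K\zeta_j$, if there is one. Set $t_0=0$. Recursively, let $t_l$ be the smallest $\theta_j$ exceeding $t_{l-1}+\delta T$, and stop if there is none. This defines at most $1/\delta$ positive times.

We construct integers $m_l$ and nonnegative times $s_l\in[t_l-2K,t_l]$ such that the hypothesis of (P) holds for $(m_l,s_l)$. Start with $m_0=s_0=0$. Given the previous pair, put

$$m_l=m_{l-1}+n(s_{l-1},t_l)+1.$$

By (P), every $j\ge m_l$ satisfies $u_j\le K\zeta_j$ on $[0,t_l]$. By (18) and the definition of $t_l$, Lemma A.1 applies with $m=m_l$ and $\theta=t_l$. It supplies the required $s_l$.

To check that the indices stay below $d$, note that

$$Q(s_l,\theta)\le Q(t_l,\theta)+4KT\qquad(t_l\le\theta\le T').$$

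Sum the definitions of the at most $1/\delta+1$ integers $n$ involved. The terms $6\delta T(\theta-s)$ contribute at most $6\delta T^2+\mathrm O_\delta(1)$. The terms $\delta^2T^2$ contribute at most $(\delta+\delta^2)T^2$. After multiplication by $\log T^2$, rounding and the added ones contribute $\mathrm O_\delta(\log T)$. Thus, for $t_l\le\theta\le T'$,

$$\big(m_l+n(s_l,\theta)+1\big)\log T^2\le(1+\delta)\big(S_\beta(t_l)+(\theta-t_l)^2+8\delta T^2\big). \tag{19}$$

The right-hand side is at most $2T^2$. Hence each index is smaller than $d$ when it is introduced, which justifies the construction.

**The error at a given time.** Fix $t\le T'$, and let $l$ be the largest index with $t_l\le t$. Put

$$\theta=\min\{t,t_l+\delta T\},\qquad j=m_l+n(s_l,\theta)+1.$$

By (P) and (18), coordinate $j$ has no hitting time in $[0,\theta]$. By the definition of the stages, no coordinate has its first hitting time in $(t_l+\delta T,t]$. Hence $u_j<12K\zeta_j$ on $[0,t]$, and (18) gives $\zeta_j(t)\ge\zeta_*$.

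For $t>T'$, use the index $j$ chosen for $T'$ and apply Lemma 2.1. In both cases $\xi_j(t)\ge\zeta_*$, so

$$\|x(t)\|/R\ge\zeta_*\gamma^j.$$

Finally, $\log(1/\gamma)\le(1+\delta)\log T^2$. Since $S_\beta(t_l)=S_\beta(t)\le T^2$, inequality (19) yields

$$
\begin{aligned}
\log\frac R{\|x(t)\|}
&\le(1+\delta)^2\big(S_\beta(t)+9\delta T^2\big)+\log(1/\zeta_*)\\
&\le S_\beta(t)+13\delta T^2+\log(1/\zeta_*)\\
&\le S_\beta(t)+\varepsilon T^2.
\end{aligned}
$$

This proves part (b). ∎

## B Proofs of Theorems 3.2 and 3.3

### B.1 Prescribed time

For the upper bound, take $\beta(t)=\min\{b,T-t\}$ and define $\alpha$ by (3). Since $\dot x$ is bounded, $x(T)=y(T)$. Moreover, $\tau(T)=2bT-b^2$, so (5) applies.

For unrestricted positive schedules, the lower bound follows from Theorem 3.1(b) and $S_\beta(T)\le T^2$. Now suppose that $\beta\le b\le T$. Choose $0<\delta\le1$ with $(1+\delta)^5\le1+\varepsilon$.

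**Case $T\le b/\delta$.** We have

$$S_\beta(T)\le2\int_0^T\min\{b,T-t\}\,\mathrm dt=2bT-b^2,\qquad \delta T^2\le2bT-b^2.$$

Theorem 3.1(b), applied with $\varepsilon\delta$ in place of $\varepsilon$, gives the result.

**Case $T>b/\delta$.** Use the function (7) with

$$\gamma=\frac1{640b^2},\qquad n=\left\lceil\frac{2(1+\delta)^2b^2}{\log b^2}\right\rceil,\qquad q=\lceil T/b\rceil,\qquad d=qn+1.$$

First consider a coordinate with $j>J$ throughout an interval $[0,t]\subset[0,T']$. By (11), $u_j\le\gamma$ there. On any subinterval where $\xi_j<3/4$, the same inequality shows that $\xi_j-(u_j)_+^2/4$ is nondecreasing. Hence $\xi_j\ge3/4-\gamma^2/4$, and therefore

$$u_j\le\gamma,\qquad\zeta_j\ge1/2\qquad\text{on }[0,t]. \tag{20}$$

Divide $[0,T']$ into $q$ intervals of length at most $b$. On each, use Lemma 2.2 with $c=2$, $A=4b$, $g=\delta b$ and $\zeta_*=1/2$. For large $b$, condition (16) holds because

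$$n\log(1+\delta n/8)>2(1+\delta)b^2.$$

Also, $D\ge2b>\beta$. Induction using part (i) of the lemma and (20) shows that $J\le ln$ on the first $l$ intervals.

In particular, (20) holds for coordinate $d$ up to $T'$, and Lemma 2.1 gives $\xi_d(T)\ge1/2$. Since $q\le(1+\delta)T/b$, for large $b$ we obtain

$$\log\frac1{E(T)}\le d\log(640b^2)+\log2\le2(1+\delta)^4bT\le(1+\delta)^5(2bT-b^2).$$

This proves Theorem 3.2. ∎

### B.2 Anytime rate

**Upper bound.** Take $t_i=t_1\varphi^{i-1}$ for $i\ge1$. The identities $\varphi-1=\varphi^{-1}$ and $\varphi^{-3}+\varphi^{-2}=\varphi^{-1}$ give $S(t_i)\ge\varphi^{-3}t_i^2$ by induction. Thus $S(t)\ge\varphi^{-5}t^2$ for $t\ge t_1$. Choose $t_1$ small and apply Theorem 3.1(a) with $\varepsilon/2$.

**Lower bound.** Logarithmic differentiation gives

$$\max_{\rho\ge1}\frac{\rho-1}{\rho^2(\rho+1)}=\varphi^{-5}, \tag{21}$$

with the maximum attained where $\rho^2=\rho+1$.

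Suppose that the limit inferior in the theorem exceeds some $c>\varphi^{-5}$. Choose $c'\in(\varphi^{-5},c)$ and $\omega\in(0,1)$ such that

$$2(c'-\varphi^{-5})\log(1/\omega)>1. \tag{22}$$

For large $T$, we have $E(t)\le\mathrm e^{-ct^2}$ on $[\omega T,T]$. Theorem 3.1(b), with $\varepsilon=(c-c')\omega^2$, then gives times $t_0,\dots,t_p$ such that

$$S(t)\ge c't^2\qquad(\omega T\le t\le T).$$

Put $t_{p+1}=T$, and let $i_0$ be the last index with $t_{i_0}\le\omega T$. Since $S(\omega T)>0$, we have $i_0\ge1$. Define

$$\rho_i=\frac{t_{i+1}}{t_i},\qquad v_i=\frac1{t_i^2}\sum_{l\le i}(t_l-t_{l-1})^2\in(0,1].$$

For $i_0\le i\le p$, the bound on $S$ gives $v_i\ge c'\rho_i^2$. Hence, by (21),

$$
\begin{aligned}
v_i-v_{i+1}&=v_i(1-\rho_i^{-2})-\frac{(\rho_i-1)^2}{\rho_i^2}\\
&\ge(\rho_i^2-1)\Big(c'-\frac{\rho_i-1}{\rho_i^2(\rho_i+1)}\Big)\\
&\ge2(c'-\varphi^{-5})\log\rho_i.
\end{aligned}
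$$

Summation gives $1\ge2(c'-\varphi^{-5})\log(1/\omega)$, contradicting (22). ∎

## C Proof of Theorem 3.5

For complex $\lambda$ with $\operatorname{Re}\lambda\ge0$, consider

$$\ddot x+(\alpha+2\lambda\beta)\dot x+2\lambda x=0,\qquad x(0)=1,\quad\dot x(0)=0,$$

and put $X(\lambda)=x(T)$. For real $\lambda$, this is (1) with $f(x)=\lambda x^2/2$. The equation is equivalent to

$$x(t)=1-2\lambda\int_0^t\!\int_0^s\exp\Big(-\int_a^s(\alpha+2\lambda\beta)\Big)x(a)\,\mathrm da\,\mathrm ds.$$

The exponential has modulus at most one, so the $n$th term of the Picard series is bounded by $(2|\lambda|T^2)^n/(2n)!$. Consequently $X$ is continuous on the closed right half-plane and holomorphic in its interior, with

$$|X(\lambda)|\le\cosh\big(\sqrt{2|\lambda|}\,T\big)\le\exp\big(2T\operatorname{Re}\sqrt\lambda\big).$$

Thus $F(\lambda)=X(\lambda)\mathrm e^{-2T\sqrt\lambda}$ has modulus at most one there.

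For real $\lambda>0$, (2) gives $|x|\le1$. The integral equation then gives

$$X(\lambda)\ge1-\lambda T^2. \tag{23}$$

Let $M=\sup_{\lambda\ge\mu}|X(\lambda)|$, so that $M\le\min\{1,E(T)\}$. If $\mu T^2\le1/2$, then (23) gives $M\ge\mathrm e^{-2\mu T^2}$.

Otherwise, put $\lambda_0=1/(2T^2)$ and $a=\arcsin(\lambda_0/\mu)\ge1/(2\mu T^2)$. The map $z\mapsto\mu\sin z$ sends the strip $0\le\operatorname{Re}z\le\pi/2$ into the right half-plane, and its right boundary onto $[\mu,\infty)$. Apply Hadamard's three-lines theorem to $F(\mu\sin z)$. With (23), it yields

$$\tfrac12\mathrm e^{-\sqrt2}\le|F(\lambda_0)|\le M^{2a/\pi}\le M^{1/(\pi\mu T^2)}.$$

Therefore $\log(1/M)\le\pi(\sqrt2+\log2)\mu T^2<7\mu T^2$. ∎

## D Proof of Theorem 3.6

**Upper bounds.** By (4), $x(T)=Y(\tau)$, where $Y$ is the gradient flow from $x(0)$ and $\tau=T^2$. The required estimates for $Y$ are standard; the constant $1/4$ is the continuous counterpart of the proximal point bound of Taylor et al. (2017). We include their derivation.

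Write $\phi(s)=f(Y(s))-f^\star$, $G=\|\nabla f(Y(\tau))\|$ and $\rho=\|Y(\tau)-x^\star\|$. The gradient norm is nonincreasing along a convex gradient flow (Brezis, 1973), so

$$\phi(s)\ge\phi(\tau)+(\tau-s)G^2.$$

Taking $s=0$ proves the second bound. Convexity also gives $\frac{\mathrm d}{\mathrm ds}\|Y-x^\star\|^2\le-2\phi$. Integration yields

$$R^2\ge\rho^2+2\tau\phi(\tau)+\tau^2G^2.$$

This proves the third bound. The first follows from $\rho^2+\tau^2G^2\ge2\tau\rho G\ge2\tau\phi(\tau)$.

**Lower bounds.** Let $0<c<1/T^2$ and $0<\nu<1-cT^2$. Start at $x(0)=1$ on the Huber function

$$f(x)=\begin{cases}cx^2/(2\nu),&|x|\le\nu,\\ c|x|-c\nu/2,&|x|>\nu.\end{cases}$$

Since $|f'|\le c$ and $\alpha\ge0$, every schedule gives $|\dot x(t)|\le2ct$. Hence $x(T)\ge1-cT^2>\nu$, and

$$f(x(T))-f^\star\ge c(1-cT^2-\nu/2),\qquad f'(x(T))=c,\qquad f(x(0))-f^\star\le c.$$

Taking $c=1/(2T^2)$ and $\nu\downarrow0$ proves that the first constant is optimal. Letting $c\uparrow1/T^2$ proves the same for the other two. ∎
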